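\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathbf{X}}
\begin{document}

\title{Uniform Estimation of Lipschitz Statistics\\ of Vector-Valued Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Known extensions of Rademacher and Gaussian bounds from the mean to nonlinear statistics require symmetry or weak interactions between the arguments. We show that for iid samples a Lipschitz condition in each argument is enough, for features in any metric space of finite dimension $d$. The uniform error is bounded by the usual complexity of the class, with a constant independent of $d$, plus an entropy of the marginal laws of the features, plus a term of order $n^{-1/d}$. None of the three terms can be dropped. In $\R^m$ this gives the Rademacher bound up to an additive $n^{-1/(m+2)}$, and the exponent is optimal. For observations that are merely independent such bounds fail, even under a relaxed second order condition proposed by Maurer.
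\end{abstract}

\section{Introduction}

Let $\F$ be a class of functions from a space $\mathcal X$ to a bounded convex set $U\subset\R^m$, and let $\X=(X_1,\dots,X_n)$ be an iid sample. The value $f(X_i)$ may be a loss, a vector of scores, or a learned representation of the $i$-th observation. A statistic $\Phi:U^n\to\R$ turns $f(\X)=(f(X_1),\dots,f(X_n))$ into a criterion. To justify optimizing this criterion over $\F$ one needs a bound on
\[
\Psi(\X)=\sup_{f\in\F}\big|\Phi(f(\X))-\E\,\Phi(f(\X'))\big|,
\]
where $\X'$ is an independent copy of $\X$.

For the mean such bounds are expressed by the Rademacher and Gaussian averages
\[
R(T)=\E\sup_{t\in T}\langle\epsilon,t\rangle,\qquad G(T)=\E\sup_{t\in T}\langle\gamma,t\rangle\qquad(T\subset\R^{mn})
\]
of the set $\F(\X)=\{f(\X):f\in\F\}$. Here $\epsilon$ and $\gamma$ have independent uniform signs and independent standard normal variables as coordinates. The error is then governed by $r=\E R(\F(\X))/n$ (Bartlett and Mendelson 2002).

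Maurer (2015) asked which other statistics admit such bounds. He proved a Gaussian bound under two conditions: $\Phi$ is Lipschitz in each argument with a constant of order $1/n$, and its mixed second derivatives are small, typically of order $1/n^2$. Maurer and Pontil (2019) obtained small constants and allowed vector-valued features, again under a second order condition of \emph{weak interactions}. Ni and Huo (2024) give related bounds for kernel two-sample statistics. For symmetric statistics there is a second route, through uniform estimates of the distribution of $f(X_1)$ (Leqi et al.\ 2022, Chu and Raginsky 2023, Boedihardjo 2024).

Neither route reaches a statistic such as the value of an optimization problem in which the order of the observations matters. It is not symmetric, and a change of one argument can switch the optimizer and with it the influence of all other arguments. The elementary remedy is to cover $\F$ at a single scale and use a union bound. With Sudakov's inequality this gives only the square root of the normalized complexity.

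We show that the second order condition can be removed. \emph{Every} statistic which is $1/n$-Lipschitz in each argument satisfies
\begin{equation}\label{intro}
\E\Psi(\X)\le c\,r+C_m\,n^{-1/(m+2)},
\end{equation}
where $c$ is universal and $C_m$ depends only on $m$, provided $U$ has diameter at most $1$. The exponent is optimal. So once $r\ge n^{-1/(m+2)}$, all Lipschitz statistics obey the same bound as the mean.

The full result holds in metric spaces and explains the additional term. It has two sources. A statistic can read off the law of $f(X_1)$ from its input and behave differently for different laws. This costs an entropy of the set of these laws, which is often much smaller than the entropy of $\F$. In dimension $d\ge3$ there is a further cost of order $n^{-1/d}$, even if all the laws coincide. It arises because one feature map can differ from another by a circulation, such as a small rotation.

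Circulation also blocks Maurer's proof, which rests on subgaussian increments. Such increments are available if the pair $(f(X_1),g(X_1))$ is exchangeable, since the two values can then be swapped at random. A comparable use of symmetry underlies Schechtman's (2006) inequality for Lipschitz functions of Gaussian matrices. Our main step shows that every ball of feature vectors with a common empirical law splits into few classes, inside which any two vectors are joined by eight rounds of short swaps. The classes are defined by histograms, as in the method of types (Csisz\'ar and K\"orner 1981), and they are few enough to be absorbed into Talagrand's generic chaining.

Section 2 states the results and gives examples. Section 3 contains the proofs.

\section{Main results}

Let $(U,\rho)$ be a compact metric space of diameter at most $1$. We say that $U$ has \emph{dimension $d$}, with constant $A$, if for $0<\varepsilon\le r$ every ball of radius $r$ is covered by at most $A(r/\varepsilon)^d$ balls of radius $\varepsilon$. Every subset of $\R^m$ has dimension $d$ for each $d\ge m$, with $A=3^m$. The letter $c$ stands for universal constants and $C$ for constants depending only on $A$ and $d$. Their values may change between occurrences.

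For $s,t\in U^n$ and $p=1,2$ put $\rho_p(s,t)=(\sum_i\rho(s_i,t_i)^p)^{1/p}$. A statistic is \emph{$L$-Lipschitz} if $|\Phi(s)-\Phi(t)|\le L\rho_1(s,t)$, that is, if it is $L$-Lipschitz in each argument separately.

For finite $S\subset U^n$ Talagrand's functional is
\[
\gamma_2(S)=\inf\,\sup_{s\in S}\sum_{k\ge0}2^{k/2}\Delta_k(s).
\]
The infimum is over increasing sequences of partitions $\mathcal A_k$ of $S$ with $|\mathcal A_0|=1$ and $|\mathcal A_k|\le2^{2^k}$, and $\Delta_k(s)$ is the $\rho_2$-diameter of the cell of $\mathcal A_k$ containing $s$. We measure the complexity of a finite set $T\subset U^n$ by
\[
\Gamma(T)=\inf_{S\subset U^n\text{ finite}}\Big(\gamma_2(S)+\max_{t\in T}\min_{s\in S}\rho_1(t,s)\Big).
\]
For $U\subset\R^m$ with the Euclidean metric, known theorems recalled in Section 3 give
\begin{equation}\label{GR}
\Gamma(T)\le c\,G(T),\qquad\text{and}\qquad\Gamma(T)\le c\,R(T)\ \text{ if $U$ is convex.}
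\end{equation}

Finally, $W$ is the $1$-Wasserstein distance between probability measures on $U$. We write $\nu_f$ for the law of $f(X_1)$ and $\nu_s$ for the empirical measure of $s\in U^n$. Let $N(\varepsilon)$ be the least number of sets of $W$-diameter at most $\varepsilon$ which cover $\{\nu_f:f\in\F\}$, and put
\[
H=\inf_{\varepsilon>0}\Big(n\varepsilon+\sqrt{n\ln N(\varepsilon)}\Big).
\]

\begin{theorem}\label{main}
Let $U$ have dimension $d>2$, let $X_1,\dots,X_n$ be iid, and let $\F$ be a finite class of measurable functions $f:\mathcal X\to U$. Every $L$-Lipschitz $\Phi:U^n\to\R$ satisfies
\begin{equation}\label{mainbound}
\E\Psi(\X)\le L\Big(c\,\E\Gamma(\F(\X))+c\,H+C\,n^{1-1/d}\Big).
\end{equation}
For $0<\delta<1$, with probability at least $1-\delta$, the variable $\Psi(\X)$ exceeds the right hand side by at most $L\sqrt{n\ln(1/\delta)/2}$.
\end{theorem}

Remarks:

1. We always have $H\le Cn^{1-1/(d+2)}$, and this estimate is valid for any dimension $d\ge1$. If all $f(X_1)$ have the same law, then $H=0$. If the laws form a Lipschitz family with $k$ bounded parameters, then $H=O(\sqrt{kn\ln n})$, however large $\F$ is.

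2. The dimension is intrinsic. The features may lie on a low-dimensional subset of a large Euclidean space, and the factor in front of the Gaussian average depends on neither dimension. On the line or in the plane any $d>2$ may be used.

3. Suppose an arbitrary algorithm selects $\hat f\in\F$ from $\X$. By Kantorovich duality, the training features $\hat f(\X)$ and the test features $\hat f(\X')$ can be coupled so that their expected $\rho_1$-distance is at most the right hand side of (\ref{mainbound}) with $L=1$. This concerns the entire sequences, not only their empirical measures.

4. The theorem does not contain the bounds of Maurer and Pontil. When interactions are weak, these have no additional terms and need no identical distribution. Their constants are also much smaller than ours.

\medskip
In Euclidean space the first two terms in (\ref{mainbound}) are necessary for every class of nondegenerate features.

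\begin{theorem}\label{lower}
In the setting of Theorem \ref{main} let $U\subset\R^m$ be convex, with $d\ge m$. Suppose that each $f(X_1)$ has variance at least $\sigma^2>0$ in some direction. Let $B$ be the supremum of $\E\Psi(\X)$ over all $1$-Lipschitz $\Phi$. Then
\[
B+n^{1-1/d}\qquad\text{and}\qquad\E R(\F(\X))+H+n^{1-1/d}
\]
agree up to factors depending only on $m$, $d$ and $\sigma$.
\end{theorem}

\begin{corollary}\label{rate}
Inequality (\ref{intro}) holds for every $m\ge1$, every compact convex $U\subset\R^m$ of diameter at most $1$, every finite $\F$ and every $1/n$-Lipschitz $\Phi$. If $U$ is a cube of diameter $1$ and $n$ is large, there are examples with $r\le C_mn^{-2/(m+2)}$ and $\E\Psi(\X)\ge n^{-1/(m+2)}/C_m$.
\end{corollary}

The third term in (\ref{mainbound}) also has the right order.

\begin{proposition}\label{circles}
Let $U$ be a cube of diameter $1$ in $\R^d$, $d\ge3$. Let $k\ge8$ divide $n$. There are an iid sample, a class with $H=0$, a $4$-Lipschitz statistic and a number $b\ge(n/k)^{1-1/d}/C$ such that
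\[
\E\Psi(\X)\ge b/5\qquad\text{and}\qquad\E R(\F(\X)),\ \E G(\F(\X))\le\pi b/\sqrt k .
\]
\end{proposition}

Taking $k$ large and fixed shows that $Cn^{1-1/d}$ cannot be replaced by $o(n^{1-1/d})$, whatever constant is put in front of the complexity.

Maurer (2015) assumes only independence, and bounds the quantity $\sum_k\|\sum_{l\ne k}(\partial_{lk}\Phi)^2\|_\infty$. In his Remark 3 he suggests that a bound on $\|\sum_{k\ne l}(\partial_{lk}\Phi)^2\|_\infty$ might be enough. It is not.

\begin{proposition}\label{hessian}
For all integers $n,a$ with $50\sqrt n\le a\le n/16$ there are independent $X_1,\dots,X_n$, a finite class $\F$ of $[0,1]$-valued functions and a smooth $\Phi:\R^n\to\R$ such that
\[
\max_k\|\partial_k\Phi\|_\infty\le c,\qquad\Big\|\sum_{k\ne l}(\partial_{lk}\Phi)^2\Big\|_\infty\le c,\qquad G(\F(\X))\le c\,a\sqrt{a/n},
\]
while $\E\sup_f[\E\Phi(f(\X'))-\Phi(f(\X))]\ge a/40$.
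\end{proposition}

For $a$ of order $n^{2/3}$ the suggested bound fails by a factor $n^{1/6}$. For $a$ a small multiple of $n$ we see that no bound of the form $c\,r+o(1)$ can replace (\ref{intro}) for general independent variables.

\medskip
We turn to some statistics covered by Theorem \ref{main}. For any nonempty $\mathcal Y\subset U^n$ let
\[
\Phi(s)=\frac1n\inf_{y\in\mathcal Y}\sum_i\rho(s_i,y_i).
\]
This includes the costs of constrained clustering, of segmenting a sequence, and of matching it to a family of templates. Here $L=1/n$, and the bound does not depend on $\mathcal Y$. A reduction to means indexed by $\F\times\mathcal Y$ would have to pay for the complexity of $\mathcal Y$.

The same applies to $\Phi(s)=n^{-1}\sup_{w\in\mathcal W}\sum_i\langle w_i,s_i\rangle$, where $\mathcal W$ is any set of sequences in the unit ball of $\R^m$. Special cases are scan statistics and the values of linear or combinatorial programs with costs $f(X_i)$. Already for two sequences $w$ the mixed second differences can be of order $1/n$ instead of $1/n^2$.

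For a class with $H=0$, let $X_1$ be rotation invariant in the ball of radius $1/2$ in $\R^D$, and let $\F$ consist of $m\times D$ matrices with orthonormal rows. Then $R(\F(\X))\le m\sqrt n/2$. So for projections onto lines or planes every $1/n$-Lipschitz statistic has uniform error $O(n^{-1/2+\varepsilon})$ for each $\varepsilon>0$, independently of $D$.

\section{The proofs}

Call a real random variable $\xi$ \emph{$a$-subgaussian} if $\E e^{\lambda\xi}\le e^{\lambda^2a^2}$ for all real $\lambda$. By H\"older's inequality the sum of an $a$-subgaussian and a $b$-subgaussian variable is $(a+b)$-subgaussian. We use the following known results.

\begin{theorem}[see McDiarmid 1998]\label{bd}
If a function $F$ of independent variables changes by at most $b_k$ with its $k$-th argument, then $F-\E F$ is $(\sum_kb_k^2/8)^{1/2}$-subgaussian.
\end{theorem}

\begin{theorem}[Talagrand 1987; Bednorz and Lata\l a 2014]\label{mm}
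Every finite subset $T$ of a Euclidean space $\R^N$ satisfies $\gamma_2(T)\le cG(T)$. Moreover $T\subset T_1+T_2$ with $\sup_{t\in T_1}\|t\|_1\le cR(T)$ and $G(T_2)\le cR(T)$.
\end{theorem}

The first inequality in (\ref{GR}) follows with $S=T$. For the second, write each $t\in T$ as $t'+t''$ with $t'\in T_1$, $t''\in T_2$, and let $s_i$ be the projection of $t''_i$ onto $U$. The projection is a contraction which fixes $t_i$. Hence $\rho_1(t,s)\le\|t'\|_1$, and the set $S$ of these vectors has $\gamma_2(S)\le cR(T)$.

We also need the union bound of generic chaining (Talagrand 2014). Suppose that for each $k\ge0$ we have a family $\Xi_k$ of at most $\exp(12\cdot2^k)$ variables, each $\xi$ being $a_\xi$-subgaussian. Then there is a random variable $\Lambda$ with $\E\Lambda\le c$ and
\begin{equation}\label{union}
|\xi|\le\Lambda\,2^{k/2}a_\xi\qquad\text{for all $k$ and all $\xi\in\Xi_k$.}
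\end{equation}
Indeed, the least such $\Lambda$ exceeds $u\ge10$ with probability at most $\sum_k2\exp(2^k(12-u^2/4))\le4e^{-u^2/8}$.

\medskip
To prove Theorem \ref{main} we may take $L=1$. Let $k_1$ be the least integer with $2^{k_1}\ge n$. For $j\ge0$ let $V_j\subset U$ be a maximal set with pairwise distances greater than $2^{-j}$, and let $P_j:U\to V_j$ be a measurable nearest point map. Then $V_0$ is a single point and $\rho(u,P_ju)\le2^{-j}$. By the dimension assumption $|V_j|\le C2^{jd}$, and there are at most $C2^{jd}$ pairs at distance at most $3\cdot2^{-j}$ in $V_j\times V_j$ or in $V_j\times V_{j-1}$.

Put $\beta=(d+2)/2$, so that $2<\beta<d$. There are $\binom{N+q}{q}$ histograms with $q$ bins and at most $N$ entries, and
\begin{equation}\label{count}
\ln\binom{N+q}{q}\le CN^{1-\beta/d}q^{\beta/d}.
\end{equation}
This follows from $\binom{N+q}{l}\le(e(N+q)/l)^l$ with $l=\min(N,q)$. We set
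\[
h_j=C_1\,n^{1-\beta/d}\,2^{j\beta},
\]
where $C_1\ge1$ depends on $A,d$ and is large enough for Lemmas \ref{cover} and \ref{orbits}.

Most of the argument concerns a fixed sample in random order. For a permutation $\sigma$ we call $t\circ\sigma=(t_{\sigma(1)},\dots,t_{\sigma(n)})$ a \emph{rearrangement} of $t$. By Birkhoff's theorem $nW(\nu_s,\nu_t)=\min_\sigma\rho_1(s,t\circ\sigma)$. Let $\pi$ be a uniform random permutation and
\[
Y(t)=\Phi(t\circ\pi),\qquad t\in U^n.
\]
Clearly $|Y(s)-Y(t)|\le\rho_1(s,t)$.

\begin{lemma}\label{swap}
If $e,t\in U^n$ and $e\circ\sigma=e$, then $Y(t)-Y(t\circ\sigma)$ is $4\rho_2(t,e)$-subgaussian.
\end{lemma}

\begin{proof}
First let $\iota$ be an involution with $e\circ\iota=e$, made of disjoint transpositions $(a_k\,b_k)$. For a vector $\omega$ of fair bits, independent of $\pi$, let $\iota_\omega$ be the product of the transpositions with $\omega_k=1$. Since $\iota_\omega\circ\pi$ is uniform, $Y(t)-Y(t\circ\iota)$ has the law of
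\[
\Phi(t\circ\iota_\omega\circ\pi)-\Phi(t\circ\iota_{1-\omega}\circ\pi).
\]
Given $\pi$ this has mean zero, and it changes by at most $4\rho(t_{a_k},t_{b_k})$ with $\omega_k$. By Theorem \ref{bd} it is subgaussian with parameter $\rho_2(t,t\circ\iota)\le2\rho_2(t,e)$.

On a cycle, the shift $x\mapsto x+1$ is the composition of the reflections $x\mapsto-x$ and $x\mapsto1-x$. So $\sigma=\iota_1\circ\iota_2$ with involutions which preserve every cycle of $\sigma$, and hence preserve $e$. Apply the first part to $(t,\iota_1)$ and to $(t\circ\iota_1,\iota_2)$, noting that $\rho_2(t\circ\iota_1,e)=\rho_2(t,e)$.
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{cover}
Let $j\ge0$, and let $S$ be a set of rearrangements of one vector, with $\rho_2$-diameter at most $2^{-j}\sqrt n$. Then $S$ splits into at most $e^{h_j}$ classes, and into one class if $j=0$, such that $Y(s)-Y(t)$ is $300\cdot2^{-j}\sqrt n$-subgaussian whenever $s,t$ lie in the same class.
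\end{lemma}

\begin{proof}
Fix $z\in S$ and put $a_i=P_jz_i$. For $t\in S$ put $b_i=P_jt_i$, and let $\kappa_i$ be the largest $\kappa\in\{0,\dots,j\}$ with $\rho(a_i,b_i)\le2^{-\kappa}$. Since $\rho_2(a,b)\le3\cdot2^{-j}\sqrt n$,
\begin{equation}\label{scales}
\sum_i4^{-\kappa_i}\le n4^{-j}+4\rho_2(a,b)^2\le37\,n4^{-j}.
\end{equation}
The class of $t$ is defined by the histograms of the three sequences
\[
(\kappa_i,a_i),\qquad(\kappa_i,P_{\kappa_i}a_i,P_{\kappa_i}b_i),\qquad(\kappa_i,b_i).
\]
For a given value $\kappa$, each histogram has at most $C2^{jd}$ bins and, by (\ref{scales}), at most $37\,n4^{\kappa-j}$ entries. Summing (\ref{count}) over $\kappa\le j$ shows that there are at most $e^{h_j}$ classes. For $j=0$ there is only one.

Let $s$ be in the class of $t$, and denote its data by $b'_i,\kappa'_i$. We pass from $t^0=t$ to $t^4=s$ in four steps $t^l=t^{l-1}\circ\sigma_l$, where $\sigma_l$ preserves a vector $e^l$.

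(1) The first histograms agree, so some $\sigma_1$ preserves $e^1=a$ and satisfies $\kappa\circ\sigma_1=\kappa'$. The vector $t^1$ has the scales $\kappa'$ and the same three histograms as $t$.

(2) The second histograms agree, so some $\sigma_2$ preserves both $\kappa'$ and $e^2=(P_{\kappa'_i}a_i)_i$, and yields $P_{\kappa'_i}P_jt^2_i=P_{\kappa'_i}b'_i$ for all $i$. Call this common value $e^3_i$.

(3) Since $\sigma_2$ preserves $\kappa'$, the sequences $(\kappa'_i,P_jt^2_i)$ and $(\kappa'_i,b'_i)$ have the same histogram. So some $\sigma_3$ preserves $\kappa'$ and yields $P_jt^3_i=b'_i$ for all $i$. It also preserves $e^3$, because
\[
e^3_{\sigma_3(i)}=P_{\kappa'_i}P_jt^2_{\sigma_3(i)}=P_{\kappa'_i}b'_i=e^3_i .
\]

(4) The vector $s$ is a rearrangement of $t^3$. Any $\sigma_4$ with $s=t^3\circ\sigma_4$ preserves $e^4=b'$, because $P_jt^3_i=b'_i=P_js_i$.

By the triangle inequality $\rho(t^0_i,e^1_i)\le3\cdot2^{-\kappa_i}$, and $\rho(t^{l-1}_i,e^l_i)\le3\cdot2^{-\kappa'_i}$ for $l=2,3,4$. Thus $\rho_2(t^{l-1},e^l)\le3\sqrt{37}\,2^{-j}\sqrt n$ by (\ref{scales}). Four applications of Lemma \ref{swap} finish the proof, since $48\sqrt{37}<300$.
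\end{proof}

Lemma \ref{cover} requires identical empirical measures, while ours will only be close. We remove the discrepancy one scale at a time, so that it is paid for only once.

\begin{lemma}\label{orbits}
Let $S\subset U^n$ and $z\in U^n$ satisfy $nW(\nu_s,\nu_z)\le\eta$ for all $s\in S$. For each $j\ge0$ there are a partition of $S$ into at most $e^{h_j}$ \emph{$j$-types}, with only one $0$-type, and for each $s\in S$ a vector $s^{(j)}\in U^n$ and a number $m_j(s)$, such that:

(i) on each $j$-type $m_j$ is constant, and the $s^{(j)}$ are rearrangements of one vector;

(ii) $\rho(s^{(j)}_i,s_i)\le3\cdot2^{-j}$ for all $i$;

(iii) $\rho_1(s^{(j)},s^{(j+1)})\le7\cdot2^{-j}m_{j+1}(s)$ and $\sum_j2^{-j}m_j(s)\le2\eta$.
\end{lemma}

\begin{proof}
For each $s$ fix a rearrangement $\tilde s$ of $z$ with $\rho_1(s,\tilde s)\le\eta$. Let $M_j=\{i:\rho(s_i,\tilde s_i)>2^{-j}\}$ and $m_j=|M_j|$. Then $M_0$ is empty and $\sum_j2^{-j}m_j\le2\eta$. Define the $j$-type of $s$ by the histograms of $(P_js_i)_{i\in M_j}$ and $(P_j\tilde s_i)_{i\in M_j}$. By (\ref{count}) there are at most $e^{h_j}$ types.

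Let $\bar s^{\,j}$ agree with $s$ on $M_j$ and with $\tilde s$ elsewhere. If $s$ and $t$ have the same $j$-type, the coordinates of $\bar s^{\,j}$ and $\bar t^{\,j}$ have the same histogram under $P_j$. As multisets they share at least $n-2m_j$ elements, since each contains all but $m_j$ coordinates of $z$. Fix one $t$ in each type. We can then turn $\bar s^{\,j}$ into a rearrangement $s^{(j)}$ of $\bar t^{\,j}$ by changing at most $2m_j$ coordinates, without changing their images under $P_j$. Each of these coordinates moves by at most $2\cdot2^{-j}$.

This gives (i) and (ii). For (iii), combine $\rho_1(s^{(j)},\bar s^{\,j})\le4\cdot2^{-j}m_j$ at levels $j$ and $j+1$ with $\rho_1(\bar s^{\,j},\bar s^{\,j+1})\le2^{-j}m_{j+1}$ and $m_j\le m_{j+1}$.
\end{proof}

\begin{proposition}\label{perm}
If $S\subset U^n$ is finite and $nW(\nu_s,\nu_z)\le\eta$ for all $s\in S$, then
\[
\E\sup_{s,t\in S}|Y(s)-Y(t)|\le c\,(\gamma_2(S)+\eta)+Cn^{1-1/d}.
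\]
\end{proposition}

\begin{proof}
Take any partitions $\mathcal A_k$ as in the definition of $\gamma_2(S)$. For $k\le k_1$ let $j_k$ be the largest $j$ with $h_j\le2^k$, or $0$ if there is none. Then $j_0=0$, and $j_{k+1}-j_k\in\{0,1\}$ because $\beta>2$. From $h_{j_k+1}>2^k$ we get
\begin{equation}\label{jk}
2^{-j_k}\le Cn^{-1/d}(n/2^k)^{1/\beta}.
\end{equation}

We refine $\mathcal A_k$ in two steps. First split each cell according to $j_k$-types. On the piece containing $s$, the vectors $t^{(j_k)}$ are rearrangements of one vector, and their $\rho_2$-diameter is at most
\[
\delta_k(s)=\min\big\{\sqrt n,\ \Delta_k(s)+6\cdot2^{-j_k}\sqrt n\big\}.
\]
Next split this piece by applying Lemma \ref{cover} to these vectors, with the largest $j$ such that $2^{-j}\sqrt n\ge\delta_k(s)$. This $j$ is at most $j_k$.

The resulting partition $\mathcal C_k$ has at most $\exp(3\cdot2^k)$ cells, and $\mathcal C_0$ is trivial. If $t,t'$ lie in the cell of $s$, then $Y(t^{(j_k)})-Y(t'^{(j_k)})$ is $600\,\delta_k(s)$-subgaussian.

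Let $\mathcal B_k$ be the common refinement of $\mathcal C_0,\dots,\mathcal C_k$. It has at most $\exp(6\cdot2^k)$ cells. Choose a point in each cell, and let $u_k=u_k(s)$ be the point chosen in the cell of $s$. Then $u_0$ does not depend on $s$, and
\begin{align*}
Y(s)-Y\big(u_0^{(0)}\big)={}&\sum_{k<k_1}\Big[Y\big(u_{k+1}^{(j_k)}\big)-Y\big(u_k^{(j_k)}\big)\Big]\\
&+\sum_{k<k_1}\Big[Y\big(u_{k+1}^{(j_{k+1})}\big)-Y\big(u_{k+1}^{(j_k)}\big)\Big]+\Big[Y(s)-Y\big(u_{k_1}^{(j_{k_1})}\big)\Big].
\end{align*}

The $k$-th term of the first sum is $600\,\delta_k(s)$-subgaussian, and it depends on $s$ only through its cell in $\mathcal B_{k+1}$. By (\ref{union}) and (\ref{jk}) the absolute value of this sum is, for all $s$, at most
\[
\Lambda\Big(c\sum_k2^{k/2}\Delta_k(s)+Cn^{1-1/d}\sum_{k<k_1}(2^k/n)^{1/2-1/\beta}\Big).
\]
The last series is at most $C$, because $\beta>2$.

A term of the second sum vanishes unless $j_{k+1}=j_k+1$. In that case it is at most $14\cdot2^{-j_{k+1}}m_{j_{k+1}}(s)$ in absolute value, by Lemma \ref{orbits} and because $u_{k+1}$ has the same $j_{k+1}$-type as $s$. So this sum contributes at most $28\eta$.

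The remaining term is bounded by
\[
\rho_1(s,u_{k_1})+3n2^{-j_{k_1}}\le2^{k_1/2}\Delta_{k_1}(s)+Cn^{1-1/d}.
\]
Now take the supremum over $s$, the expectation, and the infimum over the partitions $\mathcal A_k$.
\end{proof}

To return to iid samples we need to control
\[
\Omega(\X)=\sup_{f\in\F}nW(\nu_{f(\X)},\nu_f).
\]
In Euclidean space the following lemma is a consequence of Theorem 2 of Chu and Raginsky (2023). We include the short proof for metric spaces.

\begin{lemma}\label{wass}
$\E\Omega(\X)\le c\,\E\Gamma(\F(\X))+Cn^{1-1/d}$.
\end{lemma}

\begin{proof}
Let $\mathcal L$ be the set of $1$-Lipschitz functions on $U$ which vanish on $V_0$. By duality and symmetrization,
\[
\E\Omega(\X)\le2\,\E\sup_{\phi\in\mathcal L,\ t\in\F(\X)}\sum_i\epsilon_i\phi(t_i).
\]
Given $\X$, we may replace $\F(\X)$ by a finite set $S$ at the cost of $\max_t\min_s\rho_1(t,s)$.

Following Kolmogorov and Tikhomirov (1961), classify $\phi$ by the numbers $\lfloor2^i\phi(v)\rfloor$ for $v\in V_i$ and $i\le j$. Given those of level $i-1$, each number of level $i$ has at most $7$ possible values. So there are at most $\exp(C2^{jd})$ classes, each of diameter at most $3\cdot2^{-j}$ in the supremum norm. Hence $\mathcal L$ has increasing partitions into at most $2^{2^k}$ cells of diameter $C2^{-k/d}$, the first of them trivial.

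Chain along the products of these partitions with the $\mathcal A_k$, and stop at level $k_1$. The starting term has mean zero. The $k$-th increment is $(\Delta_k(s)+C\sqrt n\,2^{-k/d})$-subgaussian, and the remainder is at most $\sqrt n\,\Delta_{k_1}(s)+Cn^{1-1/d}$. As $d>2$, (\ref{union}) bounds the expected supremum by $c\gamma_2(S)+Cn^{1-1/d}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Fix $\varepsilon>0$ and split $\F$ into $N(\varepsilon)$ parts $\F_l$, in each of which the laws $\nu_f$ are within $\varepsilon$ of one another. Let $\Psi_l$ be the error over $\F_l$, and fix $g\in\F_l$.

Condition on $\X=\mathbf x$. Take a set $S$ which nearly attains $\Gamma(\F(\mathbf x))$, and keep only one nearest point for each $f(\mathbf x)$ with $f\in\F_l$. Proposition \ref{perm} applies with $z=g(\mathbf x)$ and with $\eta$ arbitrarily close to $\Gamma(\F(\mathbf x))+n\varepsilon+2\Omega(\mathbf x)$. Therefore
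\[
\E_\pi\sup_{f\in\F_l}|Y(f(\mathbf x))-Y(g(\mathbf x))|\le c\big(\Gamma(\F(\mathbf x))+n\varepsilon+\Omega(\mathbf x)\big)+Cn^{1-1/d}.
\]
Now $Y(f(\mathbf x))=\Phi(f(\mathbf x\circ\pi))$, and $\X\circ\pi$ has the law of $\X$. With Lemma \ref{wass} we obtain
\[
Q:=\E\sup_{f\in\F_l}|\Phi(f(\X))-\Phi(g(\X))|\le c\,\E\Gamma(\F(\X))+cn\varepsilon+Cn^{1-1/d}.
\]
The expectations of $\Phi(f(\X))$ and $\Phi(g(\X))$ differ by at most $Q$, and $\Phi(g(\X))$ has variance at most $n/4$. So $\E\Psi_l\le2Q+\sqrt n$.

Each $\Psi_l$ changes by at most $1$ with one observation. Theorem \ref{bd} thus gives
\[
\E\Psi=\E\max_l\Psi_l\le\max_l\E\Psi_l+\sqrt{n\ln N(\varepsilon)/2}.
\]
The infimum over $\varepsilon$ yields (\ref{mainbound}). The tail bound is Theorem \ref{bd} applied to $\Psi$.
\end{proof}

For the lower bounds we use a standard estimate for Rademacher sums.

\begin{lemma}\label{tail}
Let $p\ge1$ be an integer and $N\ge e^{3p}$. Let $y^1,\dots,y^N\in[-1,1]^n$ satisfy $\|y^j\|_2^2\ge v\ge2p$, and let $\epsilon^1,\dots,\epsilon^N$ be independent vectors of random signs. Then $\max_j\langle\epsilon^j,y^j\rangle\ge\sqrt{pv/8}$ with probability at least $1/2$.
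\end{lemma}

\begin{proof}
Put $\theta=v/(2p)\ge1$. Split the coordinates of $y^j$ greedily into $p$ blocks, each with sum of squares at least $\theta$. By the Paley--Zygmund inequality each block contributes at least $\sqrt\theta/2$ with probability at least $3/32>e^{-3}$. So each $j$ succeeds with probability at least $1/N$, independently of the others.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
One direction is Theorem \ref{main} with (\ref{GR}). For the other, note that $s\mapsto\langle\epsilon,s\rangle/\sqrt m$ is $1$-Lipschitz for every sign vector $\epsilon$. After centering the features this gives
\[
\E R(\F(\X))\le\sqrt m\,(B+\sqrt n).
\]
Put $D=\E\Omega(\X)+\sqrt n$. In view of Lemma \ref{wass} it remains to show that $\sigma^2H\le96(B+D)$. Let $\varepsilon=H/(2n)\le1/2$. We may assume $\sigma^2n\varepsilon\ge16D$.

By the definition of $H$ we have $\ln N(\varepsilon)\ge n\varepsilon^2$. So there are $f_1,\dots,f_N\in\F$, with $N\ge e^{n\varepsilon^2}$, whose laws are more than $\varepsilon/2$ apart. Let $w_j$ be a unit vector along which $f_j(X_1)$ has variance at least $\sigma^2$. For sign vectors $\epsilon^j$ define
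\begin{gather*}
\ell_j(s)=\sum_i\epsilon^j_i\langle w_j,s_i-\E f_j(X_1)\rangle,\qquad\tau_j(s)=n\big(\varepsilon/4-W(\nu_s,\nu_{f_j})\big)_+,\\
\Phi=\sum_j\max\{-\tau_j,\min\{\ell_j,\tau_j\}\}.
\end{gather*}
Each summand is $1$-Lipschitz, and at most one $\tau_j$ is positive at any point. If $\tau_j(s)>0$ and $\tau_l(t)>0$ with $j\ne l$, then $\tau_j(s)+\tau_l(t)\le nW(\nu_s,\nu_t)\le\rho_1(s,t)$. So $\Phi$ is $1$-Lipschitz.

Whether or not $\tau_j(s)$ is positive, we have $|\Phi(s)|\le|\ell_j(s)|+nW(\nu_s,\nu_{f_j})$. Hence $|\E\Phi(f_j(\X))|\le D$ for all $j$.

With probability at least $1/2$ we have $\Omega(\X)\le\sigma^2n\varepsilon/8$. On this event, for all $j$,
\[
\tau_j(f_j(\X))\ge\frac{n\varepsilon}8,\qquad\sum_i\langle w_j,f_j(X_i)-\E f_j(X_1)\rangle^2\ge n\sigma^2-2\Omega(\X)\ge\frac{n\sigma^2}2 .
\]
Choose the signs at random, and apply Lemma \ref{tail} with $v=n\sigma^2/2$ and $p=\lfloor\sigma^2n\varepsilon^2/4\rfloor\ge1$. It shows that $\max_j\Phi(f_j(\X))\ge\sigma^2n\varepsilon/12$ with total probability at least $1/4$. For some choice of the signs we therefore get $B\ge\sigma^2n\varepsilon/48-D$, as required.
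\end{proof}

\begin{proof}[Proof of Corollary \ref{rate}]
We first prove the bound on $H$ in Remark 1, for any dimension $d\ge1$, using the multiscale decomposition of Dudley (1969). For $\phi\in\mathcal L$ write
\[
\phi=(\phi-\phi\circ P_j)+\sum_{i=1}^j(\phi\circ P_i-\phi\circ P_{i-1}).
\]
If $\lambda_i,\lambda'_i$ are the images of $\nu,\nu'$ under $(P_i,P_{i-1})$, this gives
\[
W(\nu,\nu')\le2\cdot2^{-j}+3\sum_{i=1}^j2^{-i}\|\lambda_i-\lambda_i'\|_1 .
\]
The vector $\lambda_i$ lies in an $\ell_1$ unit ball of dimension $q\le C2^{id}$, which is covered by $(3\cdot4^{j-i})^q$ balls of radius $4^{i-j}$. It follows that $\ln N(14\cdot2^{-j})\le C2^{jd}$, and so $H\le Cn^{1-1/(d+2)}$. Use this with dimension $m$, and Theorem \ref{main} with $d=\max\{m,5/2\}$, to get (\ref{intro}).

For the example let $U=[0,m^{-1/2}]^m$, $M=\lceil n^{1/(m+2)}\rceil$ and $\delta=1/(M\sqrt m)$. Let $X_1$ be uniform on the grid $V=\delta\{0,\dots,M-1\}^m$. For $b\in\{0,1\}^V$ let $f_b(x)$ be obtained by adding $b_x\delta/4$ to the first coordinate of $x$. Then $\E R(\F(\X))\le\delta\sqrt{nM^m}/4$, and we may take $\sigma=1/(8\sqrt m)$.

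Moreover $W(\nu_{f_b},\nu_{f_{b'}})\ge\delta\|b-b'\|_1/(4M^m)$. By Hoeffding's inequality $N(\delta/16)\ge\exp(M^m/8)$, and so
\[
H\ge\min\big\{n\delta/16,\ \sqrt{nM^m/8}\big\}.
\]
This is of order $n^{1-1/(m+2)}$, which dominates $n^{1-1/d}$ for large $n$. Apply Theorem \ref{lower} and divide by $n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{circles}]
Put $K=n/k$. Place $K$ circles of radius $\ell=K^{-1/d}/C$ in $U$, at mutual distances at least $\ell$, and set $b=\ell K$. Let $X_1$ be uniform on their union $Z$. For $\omega\in\{0,1\}^K$ let $f_\omega$ rotate the $j$-th circle by the angle $\omega_j\pi/k$. All $f_\omega(X_1)$ have the same law. Each circle contributes at most $\sqrt k\cdot\pi\ell/k$ to the expected Rademacher or Gaussian average.

For $s\in Z^n$ let $\Theta_j(s)$ be the sum of the angles of those $s_i$ which lie on the $j$-th circle, and put $\Phi(s)=\ell\sum_j\cos\Theta_j(s)$. This function is $4$-Lipschitz, and it extends to $U^n$ with the same constant.

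Let $N_j$ be the number of observations on the $j$-th circle. Given $N_j\ge1$, the angle $\Theta_j=\Theta_j(\X)$ is uniform. As $\E\Phi(f_\omega(\X))$ does not depend on $\omega$,
\[
\E\Psi(\X)\ge\ell\sum_j\E\big(\cos(\Theta_j+\pi N_j/k)-\cos\Theta_j\big)_+=\frac{2b}\pi\,\E\Big|\sin\frac{\pi N_1}{2k}\Big| .
\]
By Chebyshev's inequality $|N_1-k|\le k/2$ with probability at least $1/2$. So the right hand side is at least $b/5$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{hessian}]
Let $I=\{1,\dots,8a\}$. By Hoeffding's inequality, a maximal subset of $\{0,1\}^I$ with Hamming distances greater than $2a$ has at least $e^a$ elements. Take $N=\lceil e^{a^2/n}\rceil$ of them, $w^1,\dots,w^N$.

For $i\in I$ let the $X_i$ be distinct deterministic points other than $0$ and $1$, with $f_j(X_i)=w^j_i$. For $i\notin I$ let the $X_i$ be fair bits, with $f_j(X_i)=X_i$. Then $G(\F(\X))\le\sqrt{16a\ln N}\le c\,a\sqrt{a/n}$.

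Let $\chi$ be a smooth function supported in $[-1,1]$ with $\chi(0)=1$, and let $\varphi(u)=\sin^2(\pi u/2)$. For sign vectors $\epsilon^j$ put
\begin{gather*}
q(s)=\sum_i\sin^2(\pi s_i),\quad\lambda_j(s)=\sum_{i\in I}|\varphi(s_i)-w^j_i|,\quad\ell_j(s)=\sum_{i\notin I}\epsilon^j_i\,(2\varphi(s_i)-1),\\
\Phi=-a\,\chi(q/a)\sum_j\chi(\lambda_j/a)\tanh(\ell_j/a).
\end{gather*}
Each summand of $\lambda_j$ is $\varphi(s_i)$ or $1-\varphi(s_i)$, so $\Phi$ is smooth. Since $\lambda_j+\lambda_l>2a$ for $j\ne l$, at most one term of $\Phi$ is nonzero near any point.

The functions $q,\lambda_j,\ell_j$ are sums of functions of single coordinates, and their $k$-th partial derivatives are bounded by $c|\sin\pi s_k|$. Hence $|\partial_k\Phi|\le c$, and for $k\ne l$
\[
|\partial_{lk}\Phi(s)|\le\frac ca\,|\sin\pi s_k|\,|\sin\pi s_l|\;\mathbf 1\{q(s)\le a\}.
\]
The squares of the right hand sides sum to at most $c$.

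The variables $Z_j=-\Phi(f_j(\X))=a\tanh(\ell_j(f_j(\X))/a)$ have mean zero, and $\E|Z_1|\le\sqrt n$. Choose the signs at random. Lemma \ref{tail} with $v=n/2$ and $p=\lfloor a^2/(3n)\rfloor$ gives $\max_j\ell_j(f_j(\X))\ge a/10$ with probability at least $1/2$. So for some choice of the signs
\[
\E\max_jZ_j\ge\frac a2\tanh\frac1{10}-\sqrt n\ge\frac a{40}.\qedhere
\]
\end{proof}

\end{document}
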